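# Cascaded Dyadic Regression Trees: Multiple Responses Remove the Subset Search in Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression of $p$ responses that depend on the same $r$ out of $d$ covariates. Known estimators that are optimal for every design search over roughly $d^r$ subsets. We show that additional responses remove this search. If $p\ge 2r+1$, then for an open dense set of regression functions, a greedy cascade of multivariate dyadic regression trees attains the minimax rate $n^{-2\alpha/(2\alpha+r)}+(\log d)/n$ in time $O(nd\log^2 n)$, under every distribution of the covariates. For any $p$, the exponent of $d$ is at most $(r-p)_++\lceil\sqrt{2r}\rceil$. For continuous dependent designs, Jacobian rank $q$ at a single point gives the exponent $r-q+1$. Statistical query lower bounds show that this last exponent is exact, and that an exponent of order $r-p$ is necessary on an open set of functions.

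## 1 Introduction

An experiment often records many outcomes that are driven by a few common inputs. Examples include the channels of a sensor array and the expression levels of co-regulated genes. Analyzing such outcomes together is usually justified by a saving in samples. We show that it can also yield a large saving in computation.

Suppose we observe $n$ independent copies of a pair $(\mathbf x,\mathbf y)\in[0,1]^d\times\mathbb R^p$ with
$$\mathbf y=f(\mathbf x_S)+\boldsymbol\epsilon,\qquad \mathbf x\sim\mu. \tag{1}$$
The $r$-tuple $S$ of distinct indices, the $\alpha$-smooth map $f:[0,1]^r\to\mathbb R^p$ and the design $\mu$ are unknown. We regard $r$ and $p$ as fixed and let $n,d\ge2$ be arbitrary. The minimax squared error has order (cf. [24])
$$\phi(n)=n^{-2\alpha/(2\alpha+r)}+\frac{\log d}{n}. \tag{2}$$
Liu and Chen [16] proved that multivariate dyadic regression trees (MDRTs) attain the rate $(\log(nd)/n)^{2\alpha/(2\alpha+r)}$. Their estimator requires exhaustive search, and the greedy substitute they propose has no guarantee. We ask whether a greedy method can attain (2).

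Earlier work falls into three groups: (i) optimal estimators, (ii) fast estimators under visibility conditions, and (iii) linear multiple-response methods. The first group includes Gaussian process priors [24] and globally optimal trees [23]. Neither is known to avoid the subset search, and there is evidence that it cannot be avoided with one response. Learning Boolean functions of few variables is hard under lattice assumptions [21], and arbitrary designs create computational gaps even in sparse linear regression [25].

Methods in the second group assume that variables can be discovered one at a time. Examples are the sufficient impurity decrease condition [5] and the gap conditions for forward selection [1, 10]. Greedy trees can fail without such structure [19]. The rodeo [14] requires $d$ to grow more slowly than $\log n$. Other guarantees concern randomly perturbed product distributions or Markov random fields [12, 4]. For product designs, [11] expresses the query complexity through the sets of covariates on which the response is statistically dependent.

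The third group is closest to our work. If $f$ is linear and has rank $r$, the MUSIC algorithm tests each covariate separately against the span of the responses. Rank-aware variants treat lower rank [7, 6, 15]. These arguments rely on linearity.

We develop a nonparametric counterpart. Our contributions are three-fold.

1. We introduce a geometric condition, $k$-resolvability, under which a cascade of MDRTs attains (2) in time $O(nd^k\log^2n)$ for every design. It holds on an open dense set of functions, with $k=1$ if $p\ge2r+1$ and with $k\le(r-p)_++\lceil\sqrt{2r}\rceil$ in general. The design may be chosen adversarially after $f$.
2. For continuous designs, we show that Jacobian rank $q$ at one point suffices for the exponent $r-q+1$.
3. We prove statistical query lower bounds. They match the second result, and they show that the first is due to the number of responses and does not follow from genericity alone.

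To the best of our knowledge, these are the first guarantees of the minimax rate in nearly linear time for an open dense class of sparse functions and all designs.

A small example illustrates the mechanism. Let $s_1,\dots,s_r$ be independent random signs, with responses $\prod_i s_i$ and $\prod_{i\ne j}s_i$ for $j\le r$. Conditioning on $r-2$ signs changes none of the means, yet products of two responses reveal each $s_j$. We show that polynomials of the responses have a similar effect for general smooth maps, at every level of accuracy.

Section 2 defines the estimator and Section 3 analyzes it. Section 4 treats the rank condition. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Cascaded Dyadic Regression Trees

Write $Q=[0,1]^r$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm.

**Assumption 1** *The noise is independent of $\mathbf x$ and has mean zero. Moreover, $\|f\|_\infty\le1/2$ and $\|\boldsymbol\epsilon\|_\infty\le1/2$.*

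Any bounded problem can be rescaled in this way. The noise law is unknown, and its coordinates may be dependent.

The method has a lookahead $k$, a degree $m$, a base depth $L_0$ and a growth rate $\tau>0$. Let $\Phi(y)\in\mathbb R^M$ list the monomials in $y$ of degrees $1$ to $m$, starting with $y$ itself. Let $\pi$ be the projection onto the first $p$ coordinates. Define
$$\Psi(a)=\mathbf E\,\Phi(a+\boldsymbol\epsilon),\qquad U(\mathbf x)=\mathbf E[\Phi(\mathbf y)\mid\mathbf x]=\Psi(f(\mathbf x_S)).$$
Then $U$ takes values in $[-1,1]^M$, and $\pi U(\mathbf x)=f(\mathbf x_S)$. We estimate the whole vector $U$.

**Trees.** Each tree has input $z=(g,\mathbf x_T)\in[-1,1]^M\times[0,1]^k$, where $g$ is the current prediction and $T$ is a set of $k$ covariates. It first halves every coordinate of $z$ a total of $L_0$ times, which produces the *coarse cells*. It then halves the coordinates in a set $J$ a further $L$ times. Let $\mathcal H_{J,L}$ be the space of scalar functions that are polynomials of degree at most $m$ on each leaf. Its dimension is $O(2^{L|J|})$.

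**Fit and select.** Suppose we have $2\nu$ observations and a finite list of linear spaces. In each space, fit every coordinate of $\Phi(\mathbf y)$ by least squares on the first $\nu$ observations. When predicting at a point, include that point in the fit with response zero, as in [2, 8], and clip the prediction to $[-1,1]$. Return the fit with the least squared error on the other $\nu$ observations.

**The cascade.** Set $G_0=0$. For $t=1,2,\dots$, as long as enough data remain:

1. Take $2n_t$ fresh observations, where $n_t=\lceil(1+\tau)^t\rceil$.
2. Fit and select among the spaces $\mathcal H_{J,L}$ with input $(G_{t-1}(\mathbf x),\mathbf x_T)$, over all $|T|=k$, all $J$, and $0\le L\le\lceil\log_2n_t\rceil$. Call the result $G_t$.

The estimator is $\widehat f=\pi G_t$ for the last completed stage $t$.

For each $(T,J)$ we refine one level at a time, store only nonempty leaves, and solve linear systems of bounded size. This costs $O(n_t\log n)$ operations. Evaluating $G_{t-1}$ costs $O(\log^2n)$ per point. The total is therefore $O(nd^k\log^2n)$ arithmetic operations.

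Both ingredients have precedents. Predictions are reused as inputs in multi-target stacking [18] and in level-set boosting [9], and nonlinear features of the response are used in distributional forests [3]. The guarantees in [9] assume a weak learning condition. Our main task is to prove such a condition, for all designs and at all scales.

## 3 Statistical Properties

The risk is $R(\widehat f,f)=\mathbf E\|\widehat f(\mathbf x)-f(\mathbf x_S)\|_\mu^2$. Let $\mathcal D(\alpha,C)$ consist of the maps $f:Q\to[-\frac12,\frac12]^p$ with the following property. Their partial derivatives of order less than $\alpha$ are bounded by $C$, and those of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $C$.

**Assumption 2** *$f\in\mathcal D(\alpha,C)$ for some $\alpha>1$.*

Constants denoted by $c$ may change from line to line. They never depend on $n$, $d$, $S$, the design or the noise law.

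For $x\in Q$ and $T\subset\{1,\dots,r\}$, define a slice and the span of its tangent images:
$$Q_T(x)=\{x'\in Q:x'_T=x_T\},\qquad E_T(x)=\operatorname{span}\{\partial_jf(x):j\notin T\}.$$
Call $T$ *regular at $x$* if these spanning vectors are linearly independent and $x$ is the only point of $Q_T(x)$ with value $f(x)$.

**Definition 1** ($k$-resolvability) *A map $f\in C^1(Q,\mathbb R^p)$ is $k$-resolvable if, for every $x\in Q$,*
$$\text{(R1)}\quad\bigcap_{|T|=k}f(Q_T(x))=\{f(x)\},\qquad\quad\text{(R2)}\quad\bigcap_{|T|=k,\ T\text{ regular at }x}E_T(x)=\{0\}.$$
*An intersection over no sets is $\mathbb R^p$. We denote this class by $\mathcal R_k$.*

Knowing $x_T$ confines $f(x)$ to the image of a slice. The definition says that these constraints together determine $f(x)$, both globally and to first order. Every $C^1$ map is $r$-resolvable. Every embedding, meaning an injective map with injective Jacobian, is $1$-resolvable.

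Our two main theorems follow.

**Theorem 1** *Let $\mathcal F\subset\mathcal R_k\cap\mathcal D(\alpha,C)$ be compact in $C^1$. Choose $m$ large enough, then $L_0$ large enough, then $\tau$ small enough, depending only on $\mathcal F,\alpha,C$. Under Assumptions 1 and 2, the cascade satisfies*
$$R(\widehat f,f)\le c\Big(n^{-2\alpha/(2\alpha+r)}+\frac{\log d}{n}\Big) \tag{3}$$
*for all $f\in\mathcal F$, all $S$, all noise laws and all designs $\mu$. It runs in time $O(nd^k\log^2n)$.*

**Theorem 2** *For $1\le k\le r$, the set $\mathcal R_k$ is open in $C^1$. Suppose that either*
$$k=1\ \text{ and }\ p\ge2r+1,\qquad\text{or}\qquad k(p-r+k+1)>2r. \tag{4}$$
*Then for every $f\in C^2$, we have $f+P\in\mathcal R_k$ for Lebesgue almost every polynomial map $P$ of degree at most $k+2$. In particular, $\mathcal R_k$ is dense in $C^1$.*

**Remark 1** *One may always take $k=\min\{r,(r-p)_++\lceil\sqrt{2r}\rceil\}$. If $2\le p<r/3+2$, one may take $k=r-p+2$.*

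**Remark 2** *The cascade selects the resolution and the number of refined coordinates from the data. The constants $m,L_0,\tau$ can also be chosen by validation over a slowly growing list. By the selection bound in Lemma 1, (3) then holds for all large $n$ without knowledge of $\alpha$, $r$ or $\mathcal F$. The running time increases by an arbitrarily slowly growing factor.*

Since $\alpha>1$, the set $\mathcal F_\eta(f_0)=\{f\in\mathcal D(\alpha,C):\|f-f_0\|_{C^1}\le\eta\}$ is compact. It lies in $\mathcal R_k$ if $f_0\in\mathcal R_k$ and $\eta$ is small. The rate (3) cannot be improved even on these small classes.

**Proposition 1** *Let $f_0\in\mathcal D(\alpha,C/2)$ be nonconstant with $\|f_0\|_\infty\le1/4$, let $\eta>0$, and let $d\ge r+3$. The minimax risk over $\mathcal F_\eta(f_0)$, supports, designs and noise laws is at least $c\min\{1,\phi(n)\}$.*

**Proof**: The first term is the standard Assouad bound [20, Chapter 2], with a uniform design and bumps of width $h$ and height $ch^\alpha$ added to $f_0$. These functions belong to $\mathcal F_\eta(f_0)$ for small $c$. Take independent noise coordinates with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. The square root of this density is Lipschitz, so the squared Hellinger distance is at most quadratic in the shift.

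For the second term, choose $a,a'\in Q$ that differ in one coordinate, say the last, and satisfy $f_0(a)\ne f_0(a')$. Fix the first $r-1$ covariates at $a_1,\dots,a_{r-1}$. With probability $1-\xi$, let all the others equal $a_r$. Otherwise draw them independently and uniformly from $\{a_r,a'_r\}$. The $d-r+1$ choices of the last relevant covariate are at squared distance $c\xi$ from one another. The noiseless sample has mutual information at most $n\xi\log2$ with this choice. Apply Fano's inequality with $\xi=\min\{1,\log(d-r+1)/(4n)\}$. □

### 3.1 Proof of Theorem 1

The first lemma is an oracle inequality with leading constant close to one. It combines the exchangeability argument of [8] with a standard validation bound.

**Lemma 1** *Let $\widehat G$ result from fit and select on fixed spaces $\mathcal H_1,\dots,\mathcal H_{\mathcal N}$. For $0<\theta\le1/2$ and every $j$,*
$$\mathbf E\|\widehat G-U\|_\mu^2\le\frac{1+\theta}{1-\theta}\inf_{h\in\mathcal H_j^M}\|h-U\|_\mu^2+\frac{32M}{\theta\nu}\big(\dim\mathcal H_j+\log\mathcal N\big).$$

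**Proof**: Consider one space, of dimension $D$, and one coordinate of $\Phi(\mathbf y)$. Append an independent test observation to the $\nu$ fitting observations. Let $Y$ be the resulting response vector, $u$ its conditional mean, and $H$ the least squares projection for these $\nu+1$ points. The unclipped prediction at point $i$ from the other points is $(HY)_i-H_{ii}Y_i$. Given the covariates, the expected sum of squared errors is at most
$$(1+\theta)\big(\|(I-H)u\|^2+D\big)+(1+1/\theta)D,$$
because $|Y_i|\le1$ and $\sum_iH_{ii}^2\le\operatorname{tr}H\le D$. Clipping does not increase the error. By exchangeability, the fit $\widehat G_j$ therefore satisfies
$$\mathbf E\|\widehat G_j-U\|_\mu^2\le(1+\theta)\inf_{h\in\mathcal H_j^M}\|h-U\|_\mu^2+\frac{3MD}{\theta\nu}.$$

Now condition on the fits. Put $\Delta_j=\|\widehat G_j-U\|_\mu^2$ and $Z_j=\|\Phi(\mathbf y)-\widehat G_j\|^2-\|\Phi(\mathbf y)-U\|^2$. Then $\mathbf EZ_j=\Delta_j$, $|Z_j|\le4M$ and $\mathbf EZ_j^2\le16M\Delta_j$. For $s=\theta/(16M)$, the inequality $e^{-u}\le1-u+u^2$ on $[-1,1]$ gives $\mathbf Ee^{-sZ_j}\le e^{-s(1-\theta)\Delta_j}$. By Jensen's inequality, the validation averages $\bar Z_j$ satisfy
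$$\mathbf E\max_j\{(1-\theta)\Delta_j-\bar Z_j\}\le\frac{\log\mathcal N}{s\nu}.$$
The selected index $\hat\jmath$ minimizes $\bar Z_j$. Hence $(1-\theta)\mathbf E\Delta_{\hat\jmath}\le\Delta_j+(\log\mathcal N)/(s\nu)$, and the two bounds combine to give the claim. □

The next lemma is the central step. It constructs vector fields, each reading only $k$ covariates, that together move any prediction toward the truth. The statement is pointwise, so it applies to every design. We identify $S$ with $\{1,\dots,r\}$.

**Lemma 2** *Let $f_0\in\mathcal R_k\cap\mathcal D(\alpha,C)$. There is $\eta>0$ such that, for all large $m$ and then all large $L_0$, there are constants $N,c_0\ge1$ with the following property. For each $f\in\mathcal F_\eta(f_0)$ and each noise law, there are fields $V_l(g,x_{T_l})\in\mathbb R^M$, $l\le N$, with $|T_l|=k$, such that:*

*(a) For all $g\in[-1,1]^M$ and $x\in Q$, writing $e=\Psi(f(x))-g$,*
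$$\|V_l\|\le c_0\|e\|,\qquad\sum_l\langle V_l,e\rangle\ge\tfrac12\|e\|^2.$$

*(b) For each $l$ there is a set $J_l$ with $|J_l|\le r$ such that, for every $L$, the field $V_l$ is within uniform distance $c_02^{-\alpha L}$ of $\mathcal H_{J_l,L}^M$.*

**Proof**: Write $v=\pi e=f(x)-\pi g$. We decrease $\eta$ finitely many times, always before choosing $m$. Extend all maps to a neighborhood of $Q$ by a fixed higher-order reflection, which is a bounded linear operator in both the $C^1$ and the Hölder norm.

*Step 1: local equations.* Fix $x^0\in Q$ and a $k$-set $T$ that is regular for $f_0$ at $x^0$. Put $F(x)=(f(x),x_T)$, and let $F_0$ be the same map for $f_0$. The matrix $DF_0(x^0)$ is injective. Choose a set $J$ of $r$ of its rows that form an invertible matrix.

By the inverse function theorem, there are a ball $O$ centered at $x^0$ and a cube $B$ centered at $F_0(x^0)$ with the following properties for all $f\in\mathcal F_\eta(f_0)$. The map $F_J$ is invertible on $O$, and
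$$h(w)=w-F\big(F_J^{-1}(w_J)\big),\qquad w=(a,x_T)\in B, \tag{5}$$
is well defined with uniformly bounded Hölder-$\alpha$ norm. By regularity, $x^0$ is the only preimage of $F_0(x^0)$ in $Q$. After shrinking $B$ and $\eta$, compactness shows that $F(x)\in B$ forces $x\in O$. Consequently,
$$h(F(x))=0\qquad\text{whenever }x\in Q\text{ and }F(x)\in B. \tag{6}$$

For $f=f_0$, the kernel of $Dh$ at the center of $B$ is the range of $DF_0(x^0)$. The kernel of the partial derivative $D_ah$ there is thus $E_T(x^0)$. By (R2), these kernels have trivial intersection as $T$ ranges over the regular sets. If $O$ and $\eta$ are small, $D_ah$ is uniformly close to this reference matrix throughout $B$. Indexing the objects by $T$, we obtain
$$\sum_{T\text{ regular at }x^0}\|D_ah_T(w_T)\,u\|^2\ge c_1\|u\|^2\qquad\text{for all }w_T\in B_T,\ u\in\mathbb R^p. \tag{7}$$

Write $\lambda B$ for the concentric dilation of a cube $B$. By compactness, finitely many points $x^0$ suffice to ensure the following: for every $x\in Q$ and $f\in\mathcal F_\eta(f_0)$, one of them has $(f(x),x_T)\in\frac14B_T$ for all of its regular sets $T$. Fix this finite collection of charts $(T,J,B,h)$ and a common $c_1>0$.

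*Step 2: small errors.* Each chart gives a field $A$. Put $w=(\pi g,x_T)$. On each coarse cell whose $w$-projection lies in $\frac12B$, let $H$ be $D_ah$ at the center of that projection, and set
$$A=(-H^\top h(w),\,0)\in\mathbb R^p\times\mathbb R^{M-p}.$$
We call these cells active. Set $A=0$ on the other cells.

Let $\delta$ and $2^{-L_0}$ be small compared with all the cubes $B$, and suppose $\|v\|_\infty\le\delta$. On an active cell, the segment from $w$ to $F(x)=w+(v,0)$ lies in $B$. By (6), $h(w)=-\bar Hv$, where $\bar H$ is the average of $D_ah$ along this segment. Therefore
$$\langle A,e\rangle=\langle Hv,\bar Hv\rangle\ge\|Hv\|^2-c(\delta+2^{-L_0})^{\min(\alpha-1,1)}\|v\|^2.$$
By the choice of the cover, all charts belonging to some $x^0$ are active at $(g,x)$. By (7), we can fix $\delta$ so that, for all large $L_0$,
$$\sum_A\langle A,e\rangle\ge\tfrac{c_1}2\|v\|^2\qquad\text{if }\|v\|_\infty\le\delta. \tag{8}$$
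We also have $\|A\|\le c\|v\|$ everywhere. This follows from $h(w)=-\bar Hv$ if $\|v\|_\infty\le\delta$, and from boundedness otherwise.

*Step 3: polynomial certificates for large errors.* Fix $x^0\in Q$, an index $j\le p$ and a sign. Define
$$\varphi(a)=\pm\big(a_j-f_{0,j}(x^0)\big)-\delta/2,\qquad D_T(a)=\operatorname{dist}\big(a,f_0(Q_T(x^0))\big)\quad(|T|=k).$$
By (R1), $\sum_TD_T$ vanishes only at $f_0(x^0)$, where $\varphi<0$. Hence $\varphi-\Lambda\sum_TD_T<0$ on $[-1,1]^p$ for large $\Lambda$. With $N_0=\binom rk$, the functions
$$\Lambda D_T+\frac1{N_0}\Big(\varphi-\Lambda\sum_{T'}D_{T'}\Big)$$
sum to $\varphi$, and the one indexed by $T$ is negative on $f_0(Q_T(x^0))$. Replacing each $D_T$ by a close polynomial approximation gives polynomials $P_T$ with
$$\sum_TP_T=\varphi,\qquad P_T<0\ \text{ on }f_0(Q_T(x^0)). \tag{9}$$
By uniform continuity, for some $b>0$ and small $\eta$:

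- $P_T(f(x'))\le0$ for all $x'\in Q$ with $\|x'_T-x^0_T\|_\infty\le2b$;
- $\|f(x)-f_0(x^0)\|_\infty\le\delta/4$ whenever $\|x-x^0\|_\infty\le b$.

Cover $Q$ by finitely many of these $b$-neighborhoods, and collect their polynomials over all $j$ and both signs. This fixes $\eta$. Let $m\ge\alpha$ be at least the degree of every collected polynomial.

*Step 4: large errors.* On polynomials of degree at most $m$, the operator $P\mapsto\mathbf EP(\cdot+\boldsymbol\epsilon)$ is the identity plus a degree-lowering operator with bounded entries. Its inverse is therefore bounded uniformly over noise laws. Expressing this inverse in monomials gives a linear map $P\mapsto\ell_P$ into the affine functions on $\mathbb R^M$, with
$$\ell_P(\Psi(a))=P(a).$$
For our finite collection, $\|\nabla\ell_P\|\le c$. Since the noise has mean zero, $\ell_\varphi(g)=\varphi(\pi g)$ for affine $\varphi$.

Put $\kappa=\delta/(8N_0)$. For each collected polynomial $P=P_T$, call a coarse cell of $(g,x_T)$ *certified* if both of the following hold:

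- $\ell_P(g)\ge\kappa$ throughout the cell;
- $P(f(x'))\le0$ for every $x'\in Q$ with $x'_T$ in the projection of the cell.

Let $W=-\nabla\ell_P$ on certified cells and $W=0$ elsewhere. On a certified cell,
$$\langle W,e\rangle=\ell_P(g)-P(f(x))\ge\kappa.$$
In particular $\|e\|\ge\kappa/c$ there. So $\langle W,e\rangle\ge0$ and $\|W\|\le c\|e\|$ everywhere.

Now suppose $\|v\|_\infty>\delta$. Choose $j$ and a sign with $\pm(g_j-f_j(x))>\delta$, and a point $x^0$ whose neighborhood contains $x$. By (9), $\sum_T\ell_{P_T}(g)=\varphi(\pi g)\ge\delta/4$. Some $T$ therefore has $\ell_{P_T}(g)\ge2\kappa$. For large $L_0$, the cell containing $(g,x_T)$ is certified. Thus
$$\sum_W\langle W,e\rangle\ge\kappa\qquad\text{if }\|v\|_\infty>\delta. \tag{10}$$

*Step 5: assembly.* Let $V_0=\Psi(\pi g)-g$, which is a polynomial of degree at most $m$. Let $c_2$ be a Lipschitz constant of $\Psi$ on $[-1,1]^p$ that is valid for all noise laws. Then $\|V_0-e\|\le c_2\|v\|$, so
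$$\langle V_0,e\rangle\ge\tfrac12\|e\|^2-\tfrac12c_2^2\|v\|^2.$$
Take as the fields $V_0$, all $(c_2^2/c_1)A$, and all $\Lambda'W$, where $\Lambda'$ is a large constant. If $\|v\|_\infty\le\delta$, (a) follows from (8). Otherwise it follows from (10), because the other terms are bounded and $\|e\|^2\le4M$.

For (b), the fields $V_0$ and $W$ are polynomial on coarse cells. By (5), on each coarse cell $A$ is a linear function plus a Hölder-$\alpha$ function of the $r$ coordinates $w_J$. Taylor expansion on each leaf gives the error bound $c2^{-\alpha L}$. □

We now complete the proof of Theorem 1. By compactness it suffices to treat one set $\mathcal F_\eta(f_0)$. Let $\Delta_t=\|G_t-U\|_\mu^2$, and condition on the first $t-1$ stages. Apply Lemma 2(a) at $g=G_{t-1}(\mathbf x)$ and integrate over $\mu$. Some $l$ satisfies
$$\int\langle V_l,e\rangle\,d\mu\ge\frac{\Delta_{t-1}}{2N},\qquad\|V_l\|_\mu^2\le c_0^2\Delta_{t-1}.$$
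With $s=1/(2Nc_0^2)$ and $\gamma=1/(8N^2c_0^2)$, this yields
$$\|G_{t-1}+sV_l-U\|_\mu^2\le(1-2\gamma)\Delta_{t-1}.$$
By Lemma 2(b), the function $g+sV_l$ is within $c2^{-\alpha L}$ of a candidate space of dimension at most $c2^{rL}$. There are $O(d^k\log(2n_t))$ candidates. Take $2^L\asymp n_t^{1/(2\alpha+r)}$. Apply Lemma 1 and the inequality $(a+b)^2\le(1+\theta)a^2+(1+1/\theta)b^2$, with $\theta$ small compared with $\gamma$. We obtain
$$\mathbf E\Delta_t\le(1-\gamma)\,\mathbf E\Delta_{t-1}+c\,\phi(n_t).$$

Let $\tau\le\gamma$, so that $(1-\gamma)(1+\tau)<1$. For $i\le t$ we have $\phi(n_i)\le(n_t/n_i)\phi(n_t)\le2(1+\tau)^{t-i}\phi(n_t)$. Also $(1-\gamma)^t\Delta_0\le c/n_t$. Summing the geometric series gives $\mathbf E\Delta_t\le c\,\phi(n_t)$. The last completed stage has $n_t\ge n/c$, and $R(\widehat f,f)\le\mathbf E\Delta_t$. This proves (3). The running time was computed in Section 2. □

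### 3.2 Proof of Theorem 2

*Openness.* Let $f_i\to f\in\mathcal R_k$ in $C^1$. Suppose that $f_i$ violates Definition 1 at $x_i$. We pass to subsequences freely, so assume $x_i\to x$.

Let $T$ be regular for $f$ at $x$. Suppose $x'_i\in Q_T(x_i)\setminus\{x_i\}$ and $f_i(x'_i)-f_i(x_i)\to0$. Uniqueness on the slice gives $x'_i\to x$. Hence
$$f_i(x'_i)-f_i(x_i)=Df(x)(x'_i-x_i)+o(\|x'_i-x_i\|).$$
This difference is eventually nonzero, and its limiting directions lie in $E_T(x)$. Since linear independence is an open condition, $T$ is regular for $f_i$ at $x_i$ for large $i$.

If (R2) fails for $f_i$, a limit of violating unit vectors then violates (R2) for $f$. If (R1) fails with common values $a_i\ne f_i(x_i)$, then (R1) for $f$ forces $a_i\to f(x)$. A limiting direction of $a_i-f_i(x_i)$ then violates (R2) for $f$. Both cases are contradictions.

*Density.* We count dimensions, following Whitney [22] and the polynomial perturbation method of [17]. Consider a system $\mathcal A(w)P=b(w)$, where $\mathcal A$ and $b$ are $C^1$ and each linear map $\mathcal A(w)$ is onto. Suppose $w$ ranges over a manifold whose dimension is less than the number of equations. The solutions $(w,P)$ form a manifold of dimension less than that of the space of $P$. So for almost every $P$ there is no solution $w$.

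Polynomials of degree $k+2$ can take arbitrary values at $k+2$ distinct points, together with an arbitrary gradient at one of them. This gives surjectivity in all the systems below. Extend $f$ to a $C^2$ map on $\mathbb R^r$ and put $\tilde f=f+P$.

If $p\ge2r+1$, a failure of injectivity is a system of $p$ equations in $2r$ unknowns. A unit vector in the kernel of the Jacobian solves $p$ equations in $2r-1$ unknowns. So $\tilde f$ is an embedding for almost every $P$.

For the second case of (4), we may assume $k<r$. Suppose Definition 1 fails for $\tilde f$ at $x$. Then each $k$-set $T$ has a witness $u\ne0$ with $u_T=0$, of the following kind.

- If (R1) fails with a common value $a$, then $\tilde f(x+u)=a$.
- If (R2) fails with a unit vector $v$, then either $\tilde f(x+u)=\tilde f(x)$, or $\|u\|=1$ and $D\tilde f(x)u=\lambda v$ for some real $\lambda$. This covers both regular and irregular $T$.

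Choose witnesses $u_1,\dots,u_{k+1}$ successively. After choosing $u_l$, pick an index $i_l$ in its support, and require all later sets $T$ to contain $i_l$. The witnesses are then linearly independent.

Each witness contributes $r-k$ unknowns and $p$ equations. The shared unknowns, $x$ together with $a$ or $v$, number at most $r+p$. The system is therefore overdetermined if $(k+1)(p-r+k)>r+p$, which is equivalent to the second condition in (4). There are finitely many choices of the sets $T$ and the witness types, so the exceptional $P$ form a null set. □

## 4 Computational Algorithm under a Rank Condition

Resolvability is a global condition on $f$. When the relevant covariates are continuous, it can be replaced by a condition at a single point $x^0\in Q$.

**Assumption 3** *For some $\Gamma\ge1$, each relevant covariate has conditional density at most $\Gamma$ given all the other covariates. The density of $\mathbf x_S$ is at least $1/\Gamma$ at the points of $Q$ within distance $1/\Gamma$ of $x^0$.*

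This assumption permits strong dependence and imposes no incoherence condition.

For a set $A$ of covariates, let $[\mathbf x]_A$ be the dyadic cell of side $2^{-L_0}$ that contains $\mathbf x_A$. Define
$$\mathcal V(A)=\mathbf E\big\|\mathbf E[\Phi(\mathbf y)\mid[\mathbf x]_A]\big\|^2\in[0,M].$$
This quantity is nondecreasing in $A$. Put $k=r-q+1$. The algorithm has two stages, each using half of the data.

1. Starting from $A=\emptyset$, repeat $t_0$ times: add to $A$ the $k$-set $T$ that maximizes the empirical version of $\mathcal V(A\cup T)$.
2. Fit and select, with response $\mathbf y$, over all $r$-sets having at least $q$ elements in $A$. Use polynomials of degree $m$ on the dyadic grids of side $2^{-L}$, for $0\le L\le\log_2n$.

**Theorem 3** *Let $f_0\in C^1$ have Jacobian rank $q\ge1$ at $x^0$. There are $\eta>0$ and constants $m,L_0,t_0$ with the following property. Under Assumptions 1 to 3, this algorithm has $R(\widehat f,f)\le c\,\phi(n)$, uniformly over $\|f-f_0\|_\infty\le\eta$. It runs in time $O(nd^{r-q+1}\log n)$.*

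**Proof**: Let $I\subset S$ index $q$ independent columns of $Df_0(x^0)$, and put $I'=S\setminus I$. On a small relative ball $O\subset Q$ about $x^0$, the map $x\mapsto(f_0(x),x_{I'})$ has a Lipschitz inverse. For $i\in I$, there is thus a globally Lipschitz function $\psi$ with $x_i=\psi(f_0(x),x_{I'})$ on $O$. By Assumption 3, $\mathbf P(\mathbf x_S\in O)\ge\beta$ for a constant $\beta>0$.

Put $\zeta=\beta/(16\Gamma)$. Let $\chi(a,x_{I'},x_i)\in[0,1]$ be continuous, equal to one if $|x_i-\psi(a,x_{I'})|\le\zeta$, and equal to zero if this distance exceeds $2\zeta$. For small $\eta$,
$$\mathbf E\,\chi(f(\mathbf x_S),\mathbf x_{I'},\mathbf x_i)\ge\beta.$$
Let $A\supset I'$ with $i\notin A$, and let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $[\mathbf x]_A$. Given $\mathbf x'$ and the other coordinates of $\mathbf x$, the density of $\mathbf x_i$ is still at most $\Gamma$. Therefore
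$$\mathbf E\,\chi(f(\mathbf x'_S),\mathbf x_{I'},\mathbf x_i)\le4\zeta\Gamma=\beta/4.$$

For large $m$ and $L_0$, we can approximate $\chi$ within $\beta/8$ by a polynomial in $a$ whose coefficients depend only on $[\mathbf x]_{I'\cup\{i\}}$. As in Step 4 of Lemma 2, this approximation has the form $b_0+\langle b,\Psi(a)\rangle$ with $\|b\|\le c$. Subtracting the two displays and applying the Cauchy–Schwarz inequality gives
$$\beta/2\le\mathbf E\big\langle b,\ U-\mathbf E[U\mid[\mathbf x]_A]\big\rangle\le c\sqrt{\mathcal V(A\cup\{i\})-\mathcal V(A)}.$$
Now let $A$ be any set that misses some $i\in I$, and apply this bound to $A\cup I'$. By monotonicity, adding the $k$-set $I'\cup\{i\}$ to $A$ increases $\mathcal V$ by at least a constant $c_3>0$.

Take $t_0>2M/c_3$. The quantity $\mathcal V(A)$ is a sum over cells of terms $\|s\|^2/w$, where $w$ is the probability of the cell and $s$ is the integral of $\Phi(\mathbf y)$ over it. This function is Lipschitz on the cone $\|s\|\le\sqrt M\,w$. By Hoeffding's inequality, all empirical values with $|A|\le kt_0$ are accurate to $c_3/4$, except with probability
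$$\min\{1,\,c\,d^{kt_0}e^{-n/c}\}\le c(\log d)/n.$$
On the good event, each round that starts with $I\not\subset A$ increases $\mathcal V$ by at least $c_3/2$. The final set $A$ therefore contains $I$, and $S$ is one of the $O(d^{r-q})$ sets considered in the second stage. Lemma 1 and Taylor approximation give risk $c\,\phi(n)$. The loss is bounded on the exceptional event.

The two stages cost $O(nd^k)$ and $O(nd^{r-q}\log n)$ operations. □

**Remark 3** *If $q=r$, the first stage is plain forward selection. From $O(\log d)$ observations, it returns with high probability a set of bounded size that contains $S$.*

## 5 Computational Lower Bounds

A statistical query algorithm [13] asks for expectations of functions $\chi(\mathbf x,\mathbf y)\in[-1,1]$ and receives them up to an adversarial error $\xi$. With $N$ queries, its cost is measured by $N/\xi^2$. We say that it *succeeds* if, for every $S$ and with probability at least $2/3$, its squared $L_2(\mu)$ error is at most half the total variance of $f(\mathbf x_S)$.

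Let $p\le r$, let $A_{jl}=l^{j-1}$ for $j\le p$ and $l\le r$, and set
$$f_0(x)=\big(\tfrac14\cos(4\pi(Ax)_j)\big)_{j\le p}.$$
The Jacobian of $f_0$ has rank $p$ almost everywhere. Take the noise uniform on $[-\frac12,\frac12]^p$.

**Theorem 4** *The following hold for large $d$, even if $f$ is known.*

*(a) For $f=f_0$ and the uniform design, success requires $N/\xi^2\ge c\,d^{\,r-p+1}$.*

*(b) For every $f$ in some $C^1$ neighborhood of $f_0$, there are laws for $\mathbf x_S$ and for the remaining covariates under which success requires $N/\xi^2\ge c\,d^{\lfloor(r-p)/2\rfloor+1}$.*

At constant accuracy, the algorithm of Section 4 can use histograms in its second stage. It then needs only $O(d^{r-q+1})$ queries of constant tolerance, so (a) shows that its exponent is exact in this model. Part (b) shows that no dense class of functions admits an exponent much below $(r-p)/2$ for all designs.

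The proof uses a standard orthogonality argument; compare [11].

**Lemma 3** *Let $\rho$ be a law on $[0,1]$. Suppose that $\mathbf x_S$ has a bounded density $w$ with respect to $\rho^{\otimes r}$, and that the other covariates are drawn independently from $\rho$. Suppose that $f(\mathbf x_S)$ has positive variance. If, for all $|T|\le s$, $\mathbf x_T$ has law $\rho^{\otimes T}$ and is independent of $f(\mathbf x_S)$, then success requires $N/\xi^2\ge c\,d^{s+1}$ for large $d$.*

**Proof**: Under $\mathbf P_0$, draw $\mathbf x\sim\rho^{\otimes d}$, and independently draw $\mathbf y$ from its marginal density $\omega$. The likelihood ratio $\Lambda_S$ of the true law is at most $\|w\|_\infty/\omega(\mathbf y)$. Hence $\mathbf E_0\Lambda_S^2=\mathbf E_S\Lambda_S\le2^p\|w\|_\infty$.

Take Hoeffding decompositions in $\mathbf x$, with $\mathbf y$ fixed. By hypothesis, $\Lambda_S-1$ has components only on sets $T\subset S$ with $|T|>s$. So every query satisfies
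$$|\mathbf E_S\chi-\mathbf E_0\chi|^2\le c\sum_{T\subset S,\ |T|>s}\mathbf E_0\chi_T^2.$$
For uniformly random $S$, the right side has mean at most $c(r/d)^{s+1}$. Answering all queries according to $\mathbf P_0$ is therefore valid except with probability $cN\xi^{-2}d^{-s-1}$.

The output produced by these answers does not depend on $S$. Clip it to $[-\frac12,\frac12]^p$ and apply the same bound to its squared prediction loss. Under $\mathbf P_0$, this loss is at least the total variance of $\mathbf y$. So, except with probability $O(d^{-s-1})$, the true error exceeds half the total variance of $f(\mathbf x_S)$. □

**Proof of Theorem 4**: Every $p\times p$ minor of $A$ is nonzero, and nonsingular integer matrices preserve the uniform law on the torus. Suppose the covariates are independent and each $2\mathbf x_i\bmod1$ is uniform. Then $f_0(\mathbf x_S)$ is independent of any $r-p$ covariates. Lemma 3 gives (a).

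For (b), let $\rho$ have density $1-\cos2\pi t$. It has the uniformity property above and vanishes at the endpoints. Let $B=[-\frac18,\frac18]^p$, and let $\omega_0$ be the density of $f_0(x)$ under $\rho^{\otimes r}$. This density is continuous and positive on $B$. For $|T|=r-p$ and $f$ close to $f_0$, the conditional density of $f(x)$ at $a\in B$ given $x_T$ is
$$\sum_{z:\,f(z,x_T)=a}\frac{\prod_i\rho(z_i)}{|\det D_zf(z,x_T)|}.$$
Every $a\in B$ is a regular value of $f_0(\cdot,x_T)$. Interior preimages persist under small $C^1$ perturbations, and preimages near the boundary have vanishing weight. By compactness, the display converges to $\omega_0(a)$ uniformly as $f\to f_0$ in $C^1$. Averaging gives the same conclusion for smaller $T$.

Let $\lambda$ be the uniform law on $B$, and put
$$w_0(x)=\frac{\mathbf 1_B(f(x))}{|B|\,\omega_0(f(x))}.$$
Under the measure $w_0\rho^{\otimes r}$, the pair $(f(x),x_T)$ has a density $\sigma_T$ with respect to $\lambda\otimes\rho^{\otimes T}$. For $|T|\le r-p$, we have $\|\sigma_T-1\|_\infty\to0$ as $f\to f_0$.

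We now correct $w_0$ to obtain exact independence. Put $s=\lfloor(r-p)/2\rfloor$, and let $\Pi_T$ be the projection onto the Hoeffding component $T$ in $x$. Consider the Banach space of tuples $(u_T)_{|T|\le s}$ of bounded functions $u_T(a,x_T)$ with $\Pi_Tu_T=u_T$. On it define
$$(\mathcal Mu)_T=\sum_{|T'|\le s}\Pi_T\big(u_{T'}\,\sigma_{T\cup T'}\big).$$
This is well defined because $|T\cup T'|\le r-p$. If every $\sigma$ equaled one, $\mathcal M$ would be the identity. So $\mathcal M$ tends to the identity in operator norm as $f\to f_0$.

For $f$ close to $f_0$, a Neumann series therefore solves $(\mathcal Mu)_\emptyset=1$ and $(\mathcal Mu)_T=0$ for $T\ne\emptyset$, with $\sum_Tu_T\in[\frac12,\frac32]$. Set
$$w(x)=w_0(x)\sum_Tu_T(f(x),x_T).$$
Under $w\rho^{\otimes r}$, the density of $(f(x),x_T)$ is $\sum_{T'\subset T}(\mathcal Mu)_{T'}=1$ for every $|T|\le s$. Thus $w$ is a bounded probability density satisfying the hypotheses of Lemma 3. □

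## 6 Conclusions

The number of responses governs the computational cost of jointly sparse nonparametric regression. With $2r+1$ responses, a greedy cascade of dyadic trees attains the minimax rate in nearly linear time, for an open dense class of functions and every design. With continuous covariates, each additional unit of Jacobian rank saves one factor of $d$, and this is optimal for statistical query algorithms.

Our constants come from compactness. They can be very large, and they depend on $r$, $p$ and the function class. The analysis also uses the independence of the noise from the covariates. For arbitrary designs with $p\le 2r$, the exact generic exponent remains open, with Theorems 2 and 4 giving upper and lower bounds.
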